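\documentclass{article}
\usepackage{natbib,amsmath,amssymb,amsthm}
\usepackage[ruled,linesnumbered]{algorithm2e}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newcommand{\w}{\mathbf{w}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\T}{^{\mathrm T}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Training structured SVMs for NDCG with graded relevance in near-linear time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Each step in training a structured support vector machine for the ranking measure NDCG requires finding the most violated of $m!$ constraints, where $m$ is the number of documents. We show that this can be done exactly and deterministically in $O(m\log^9 m)$ time, for arbitrary real-valued relevance grades and any strictly convex discount, including the standard one. Near-linear time was previously known for binary relevance, while methods for graded relevance solve a general assignment problem in cubic time. The main ingredient is a near-linear time algorithm for least-squares matching of two planar point sets, one of which is in convex position.
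\end{abstract}

\section{Introduction}

Normalized discounted cumulative gain (NDCG) is a standard measure of ranking quality. It was designed for data in which documents have several grades of relevance \citep{jk02}. Structured support vector machines (SVMs) \citep{tjha05,j05} minimize a convex upper bound on the NDCG loss. Evaluating this bound, or a subgradient of it, means maximizing over all rankings of the $m$ documents. This step is called loss-augmented inference, and it determines how training scales.

For the simpler loss that counts misordered pairs, the cost of this step is well understood. \citet{j06} expressed the sum over pairs through per-document counts, and \citet{aps11} computed these counts in $O(m\log m)$ time for any number of grades. That loss can be maximized one pair at a time. In NDCG the cost of a misordering depends on the positions where it occurs, so the pairs interact.

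Fast algorithms for position-dependent losses assume binary relevance. \citet{yfrj07} treated average precision and \citet{cksb08} treated NDCG, by interleaving the sorted lists of relevant and irrelevant documents. \citet{mrjkk18} reduced the cost to $O(m\log m)$ for a class of losses that includes NDCG with a convex discount. With $r$ grades there are $r$ lists to interleave, and the direct dynamic program has about $(1+m/r)^r$ states. Graded relevance has instead been handled with a different feature map, for which inference is a linear assignment problem, solved in $O(m^3)$ time \citep{ls07,wkls07}. To our knowledge, it has been open whether exact inference with graded relevance is possible in near-linear time.

In this work we show that it is, with no dependence on the number of grades. We first reduce inference to least-squares matching in the plane. General algorithms for that problem take $O(m^{2+\epsilon})$ time \citep{aes99}, or $m^{3/2}$ time up to logarithmic factors for polynomially bounded integer coordinates \citep{sa12}. In our instances one of the two point sets is in convex position, and we solve all such instances in $O(m\log^9 m)$ time. The near-linear algorithm of \citet{ms91} concerns a different case, where all points lie on one convex polygon and the costs are Euclidean distances.

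The algorithm uses three classical tools: scaling and shortest augmenting paths \citep{ek72}, divide and conquer on separators \citep{lt80}, and the duality between least-squares assignments and power diagrams \citep{aha98}. Our assignment graph is complete, so it has no small separators, and a single search through all documents is already expensive. We create separators by temporarily adding artificial points. We also find augmenting paths in time nearly linear in the number of \emph{groups} of documents, however large the groups are.

Section~\ref{sec:setting} defines the learning problem and Section~\ref{sec:reduction} gives the reduction. Section~\ref{sec:alg} presents the algorithm and its analysis, and Section~\ref{sec:conc} concludes.

\section{Learning setting}\label{sec:setting}

A query has $m$ documents with feature vectors $\x_1,\ldots,\x_m$, which have on average $s$ non-zero entries. Document $i$ has a grade $y_i\in\mathbb R$ and a gain $g_i\ge0$, which is a nondecreasing function of the grade. A ranking is a permutation $\pi$ that places document $i$ at position $\pi(i)$. Given a nonincreasing discount $D\ge0$, the NDCG loss is
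\[
\Delta(\pi)=1-\frac1Z\sum_{i=1}^m g_iD(\pi(i)).
\]
Here $Z>0$ is the value of the sum for a ranking $\pi^*$ by decreasing grade, so that $0\le\Delta\le1$. Unless stated otherwise, $D$ is strictly convex: $D(p-1)+D(p+1)>2D(p)$. This holds for the standard choice $D(p)=1/\log_2(1+p)$.

Let $N>0$ be the number of pairs with $y_i>y_j$. We use the partial order feature map, as do the binary methods cited above:
\[
\Psi(\pi)=\frac1N\sum_{y_i>y_j}\operatorname{sign}\bigl(\pi(j)-\pi(i)\bigr)(\x_i-\x_j).
\]
The structured SVM minimizes $R_{emp}(\w)+\lambda\|\w\|^2$, where
\begin{equation}\label{eq:risk}
R_{emp}(\w)=\max_\pi H(\pi)-\w\T\Psi(\pi^*),\qquad H(\pi)=\Delta(\pi)+\w\T\Psi(\pi).
\end{equation}
\emph{Loss-augmented inference} is the problem of maximizing $H$, given the scores $f_i=\w\T\x_i$. If $\pi$ is a maximizer, then $\Psi(\pi)-\Psi(\pi^*)$ is a subgradient of $R_{emp}$ at $\w$.

Running times count arithmetic operations and comparisons, and the values $D(p)$ are part of the input. Bit lengths are discussed in Section~\ref{sec:main}.

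\section{Reduction to a planar assignment problem}\label{sec:reduction}

Each pair in $\Psi(\pi)$ contributes the features of its upper document minus those of its lower document, whichever of the two has the higher grade. Hence, as for the pairwise loss \citep{j06,aps11}, the sum collapses to per-document counts. Let $m_i$ be the number of documents of grade $y_i$, and let $\rho_i$ be the position of $i$ among them. Counting all pairs and subtracting those within a grade gives
\begin{equation}\label{eq:counts}
\Psi(\pi)=\frac1N\sum_{i=1}^m\Bigl[\bigl(m+1-2\pi(i)\bigr)-\bigl(m_i+1-2\rho_i\bigr)\Bigr]\x_i .
\end{equation}

\begin{lemma}\label{lem:reduce}
Let $\xi_i=(2f_i/N,\ g_i/Z)$ and $v_p=(p,D(p))$. For any discount $D$, every permutation that minimizes
\begin{equation}\label{eq:assign}
C(\pi)=\sum_{i=1}^m\ip{\xi_i}{v_{\pi(i)}}
\end{equation}
maximizes $H$.
\end{lemma}
\begin{proof}
Call $\pi$ sorted if the documents of each grade appear in nonincreasing order of score. Suppose that $y_i=y_j$ and $f_i>f_j$, but $j$ is above $i$. Exchanging $i$ and $j$ strictly decreases $C$ and leaves $\Delta$ unchanged. It increases $\w\T\Psi$ by $2(f_i-f_j)/N$ for each document of another grade between them. Thus every minimizer of $C$ is sorted, and so is some maximizer of $H$. On sorted rankings, $\sum_i(m_i+1-2\rho_i)f_i$ is constant. By \eqref{eq:counts}, $H+C$ is then constant on sorted rankings.
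\end{proof}

When $D$ is strictly convex, $v_1,\ldots,v_m$ are the vertices of a strictly convex polygon, in cyclic order. This is the only property used below. The points $\xi_i\in\mathbb R^2$ are arbitrary and may coincide.

\section{Efficient computation of the assignment}\label{sec:alg}

We call the positions \emph{sites}. The algorithm starts with all documents at one site and repeatedly doubles the number of sites in use. A stage with $k$ sites consists of $O(m/k)$ rounds, and in each round every new site gains at most one document. The aim is to perform a round in time nearly linear in $k$. After the preliminaries, Section~\ref{sec:paths} gives the shortest path routine, Section~\ref{sec:round} implements a round, and Section~\ref{sec:main} assembles the algorithm.

\subsection{Preliminaries}

Let $Q$ be a set of $k$ sites, with the cyclic order of the polygon. Seen from a vertex $v_a$, the other vertices appear in order within an angle smaller than $180$ degrees. This gives the following fact.
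\begin{itemize}
\item[(A)] Suppose $b$ lies strictly between $c$ and $c'$ on the boundary path that avoids $a$. Then $v_b-v_a$ is a combination of the linearly independent vectors $v_c-v_a$ and $v_{c'}-v_a$ with strictly positive coefficients.
\end{itemize}

\begin{definition}
A potential is a function $\phi:Q\to\mathbb R$. A site $a$ is \emph{best} for a point $\xi\in\mathbb R^2$ if it minimizes $\ip{\xi}{v_a}-\phi(a)$ over $Q$. The potential \emph{supports} a family $X=(X_a)_{a\in Q}$ of finite point sets if each site $a$ is best for every point of $X_a$.
\end{definition}

Let $h_\xi$ be the lowest affine function with gradient $\xi$ such that $h_\xi(v_a)\ge\phi(a)$ for all $a\in Q$. The best sites for $\xi$ are those where equality holds.

\begin{lemma}\label{lem:tri}
Let $k\ge3$. Given $\phi$, one can find in $O(k\log k)$ time a triangulation of the polygon $Q$ and, for each triangle, a point for which all three corners are best. If $k\ge4$, one can also find a diagonal of the triangulation that leaves at most $2k/3+1$ sites on each side, endpoints included.
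\end{lemma}
\begin{proof}
Compute the upper convex hull of the points $(v_a,\phi(a))\in\mathbb R^3$ \citep{ph77}. Its facets project to a subdivision of the polygon. Triangulate each facet, and give each triangle the gradient of its facet. The dual tree of the triangulation has $k-2$ nodes of degree at most three. It therefore has an edge with at most $(2(k-2)+1)/3$ nodes on each side, and this edge gives the diagonal.
\end{proof}

\begin{lemma}\label{lem:cross}
Let $a,c,b,e$ be distinct sites in this cyclic order. If $a,b$ are best for $\xi$ and $c,e$ are best for $\xi'$, then $\xi=\xi'$.
\end{lemma}
\begin{proof}
The affine function $h_\xi-h_{\xi'}$ is nonpositive at $v_a,v_b$ and nonnegative at $v_c,v_e$. The segments $v_av_b$ and $v_cv_e$ cross at a point interior to both. The function must vanish there, hence at all four endpoints, and hence everywhere.
\end{proof}

We use two known deterministic data structures, on at most $m^{O(1)}$ elements.
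\begin{itemize}
\item[(D1)] A planar point set can be maintained under insertions and deletions, with queries for a point minimizing a given linear function, in $O(\log^2m)$ time per operation \citep{ovl81}.
\item[(D2)] Let red elements $(\eta,\alpha)$ and blue elements $(v,\beta)$ belong to $\mathbb R^2\times\mathbb R$. A red-blue pair minimizing $\ip{\eta}{v}+\alpha+\beta$ can be maintained in $O(\log^6m)$ amortized time per insertion or deletion.
\end{itemize}
Statement (D2) combines two results. Finding the best partner of one element is an extreme point query in $\mathbb R^3$, and \citet{c20} supports such queries, insertions and deletions in $O(\log^4m)$ amortized time. For any function of two arguments, \citet{e95} converts dynamic best-partner queries into maintenance of the best pair, at the cost of a factor $O(\log^2m)$.

\subsection{Shortest paths between sites}\label{sec:paths}

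Let each set $X_a$ be stored in at most two structures (D1). Consider the complete directed graph on $Q$ with arc lengths
\[
\ell(a,b)=\min_{\xi\in X_a}\ip{\xi}{v_b-v_a},
\]
where $\ell(a,b)=\infty$ if $X_a$ is empty. A potential $\phi$ supports $X$ exactly when $\phi(b)-\phi(a)\le\ell(a,b)$ for all $a,b$. Suppose that we have such a potential, and a source $a_0$ with $X_{a_0}\neq\emptyset$. Then the distances $d(b)$ from $a_0$ are finite, and $d$ is itself a potential that supports $X$.

We compute $d$ by Dijkstra's algorithm, handling whole intervals of arcs through lower bounds. Build a balanced binary tree over the sites in increasing order, and identify each node with its interval $J$ of sites. For $a\notin J$ with $X_a\ne\emptyset$, let $\eta(a,J)$ be a point that satisfies
\[
\ip{\eta(a,J)}{v_b-v_a}=\ell(a,b)\quad\text{for both endpoints $b$ of $J$}.
\]
This point is unique if $|J|\ge2$. If $|J|=1$, we take a minimizing point of $X_a$. By (A),
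\begin{equation}\label{eq:lower}
\ip{\eta(a,J)}{v_b-v_a}\le\ell(a,b)\quad\text{for all }b\in J.
\end{equation}

When Algorithm~\ref{alg:dist} settles a site $a$ with $X_a\ne\emptyset$, it creates an \emph{entry} $(a,J)$ for each of the $O(\log k)$ maximal tree intervals that avoid $a$. The \emph{key} of an entry $(a,J)$ at an unsettled site $b\in J$ is
\[
d(a)+\ip{\eta(a,J)}{v_b-v_a}-\phi(b).
\]

\begin{algorithm}
\caption{Distances}\label{alg:dist}
\KwIn{$Q$, $X$, a supporting potential $\phi$, a source $a_0$}
settle $a_0$ with $d(a_0)=0$\;
\While{some site is unsettled}{
choose an entry $(a,J)$ and an unsettled $b\in J$ with minimum key\;
\eIf{$\ip{\eta(a,J)}{v_b-v_a}=\ell(a,b)$}
{settle $b$ with $d(b)=d(a)+\ell(a,b)$ and predecessor $a$\;}
{split the entry: replace it by one entry for each child of $J$\;}
}
\end{algorithm}

\begin{lemma}\label{lem:distcorrect}
Algorithm~\ref{alg:dist} computes the distances and a shortest path tree. At every step, the minimum key is at most $d(b)-\phi(b)$ for every unsettled site $b$.
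\end{lemma}
\begin{proof}
Assume that the settled distances are correct. Let $\kappa$ be the minimum of $d(a)+\ell(a,b)-\phi(b)$ over settled $a$ and unsettled $b$. The reduced lengths $\ell(a,b)+\phi(a)-\phi(b)$ are nonnegative. By the usual argument for Dijkstra's algorithm, $\kappa$ is the least value of $d(b)-\phi(b)$ among unsettled sites, and any pair attaining $\kappa$ gives a correct distance.

The entries of each settled site with a nonempty set partition the other sites. By \eqref{eq:lower}, the minimum key is therefore at most $\kappa$. If the equality test succeeds, the chosen pair attains $\kappa$. The test always succeeds when $|J|=1$, so the algorithm terminates.
\end{proof}

\begin{lemma}\label{lem:disttime}
Algorithm~\ref{alg:dist} takes $O(k\log^7m)$ time.
\end{lemma}
\begin{proof}
We may assume $k\ge3$. For the analysis, take the triangulation of Lemma~\ref{lem:tri} for the final potential $d$. We claim that $(a,J)$ is split only if $J$ contains a neighbour of $a$ in this triangulation.

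Suppose that $|J|\ge2$ and $J$ contains no such neighbour. Then $J$ lies strictly between two sites $c,c'$ that form a triangle with $a$. Let $\zeta$ be the point of that triangle, so that
\[
\ip{\zeta}{v_b-v_a}\ge d(b)-d(a)\quad\text{for all }b\in Q,
\]
with equality for $b=c,c'$. Since $d$ supports $X$, every $\xi\in X_a$ satisfies $\ip{\xi-\zeta}{v_b-v_a}\ge0$ for $b=c,c'$. By (A) the same holds for every $b\in J$, and there the inequality is strict unless $\xi=\zeta$.

If $\zeta\in X_a$, then $\ell(a,b)=\ip{\zeta}{v_b-v_a}$ throughout $J$. Hence $\eta(a,J)=\zeta$, the bound \eqref{eq:lower} is exact, and the entry is never split. If $\zeta\notin X_a$, then $\ell(a,b)>\ip{\zeta}{v_b-v_a}$ at both endpoints of $J$. Using (A) again,
\[
\ip{\eta(a,J)}{v_b-v_a}>\ip{\zeta}{v_b-v_a}\ge d(b)-d(a)\quad\text{for all }b\in J.
\]
The key at $b$ thus exceeds $d(b)-\phi(b)$, and by Lemma~\ref{lem:distcorrect} the entry is never chosen. This proves the claim.

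The triangulation has $2k-3$ edges, and each site belongs to $O(\log k)$ tree intervals. So there are $O(k\log k)$ splits and $O(k\log k)$ entries in total. For each interval $J$ we keep a structure (D2). Its red elements are the entries $(a,J)$, with $\eta=\eta(a,J)$ and $\alpha=d(a)-\ip{\eta}{v_a}$. Its blue elements are $(v_b,-\phi(b))$ for unsettled $b\in J$. A heap over the intervals gives the minimum key. Altogether there are $O(k\log k)$ operations on (D1), (D2) and the heap.
\end{proof}

\subsection{One round of transfers}\label{sec:round}

Label each of the $k$ sides of the polygon $Q$ with $0$ or $1$. (When $k=2$ there are two sides, one in each direction.) The \emph{demand} $\delta(a)$ is the label of the side before $a$ minus the label of the side after $a$. The demands sum to zero, and the demands of any set of cyclically consecutive sites sum to at most $1$.

\begin{definition}
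A \emph{flow} for $(X,\phi)$ is a directed multigraph whose vertices are the sites and finitely many distinct points of $\mathbb R^2$. Its arcs have the form $a\to\xi$ with $\xi\in X_a$, or $\xi\to b$. On every arc the site is best for the point, and every point has equal in-degree and out-degree. The flow \emph{meets} $\delta$ if in-degree minus out-degree equals $\delta(a)$ at each site $a$.
\end{definition}

An arc $a\to\xi$ asks site $a$ to give up a document located at $\xi$. The definition does not limit how many such arcs there are. The next lemma shows that no limit is needed.

\begin{lemma}\label{lem:unit}
If a flow meets $\delta$ and has no directed cycle, then each arc $a\to\xi$ occurs at most once.
\end{lemma}
\begin{proof}
Connectivity below ignores directions. First, two vertex-disjoint connected subgraphs cannot contain pairs of sites that alternate around the polygon. Otherwise, draw a path joining each pair as a chain of chords between its successive sites. The two chains must intersect. They share no site, so two of their chords cross. By Lemma~\ref{lem:cross} the subgraphs then share a point, a contradiction.

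Now fix an arc $a\to\xi$, and let $K$ be the vertex set of its connected component. Let $R$ be the set of vertices reachable from $\xi$ along directed paths, including $\xi$. Since there is no directed cycle, $a\notin R$. Let $S$ be the connected component of $K\setminus R$ that contains $a$, and let $S'=K\setminus S$. The set $S'$ is connected, because it consists of $R$ and components attached to $R$. It contains a site, because $\xi$ has an outgoing arc.

Every arc between $S$ and $S'$ has an end in $R$, and no arc leaves $R$. All these arcs are therefore directed into $S'$. Their number equals the total demand of the sites in $S'$.

By the first paragraph, there is a cyclic interval $I$ that begins and ends at sites of $S'$, contains all sites of $S'$, and contains no site of $S$. For the same reason, each component other than $K$ has either all or none of its sites in $I$. Every component has total demand zero. Hence the total demand of $S'$ equals that of $I$, which is at most $1$.
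\end{proof}

Deleting a directed cycle from a flow leaves a flow that meets the same demands. After equal points have been identified by sorting, a flow can be made acyclic in linear time: run depth-first search and delete each cycle as it closes.

The next lemma provides the separators.

\begin{lemma}\label{lem:glue}
Let a diagonal $ab$ divide $Q$ into $Q_1$ and $Q_2$, with $Q_1\cap Q_2=\{a,b\}$. Suppose that $X_a$ and $X_b$ share a point $\zeta$, and that $\phi_j$ supports $X$ on $Q_j$ for $j=1,2$. After a constant is added to $\phi_2$, the two potentials agree on $a$ and $b$, and their union $\phi$ supports $X$ on $Q$. The sum of a flow for $\phi_1$ and a flow for $\phi_2$ is a flow for $\phi$.
\end{lemma}
\begin{proof}
Both $a$ and $b$ are best for $\zeta$ on each side. Thus $\phi_j(b)-\phi_j(a)=\ip{\zeta}{v_b-v_a}$ for $j=1,2$, and the potentials can be made to agree. The sites $a$ and $b$ are then best for their points on all of $Q$. In particular, $h_\zeta(v_q)\ge\phi(q)$ for all $q\in Q$, with equality at $a$ and $b$.

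Let $p\in Q_1\setminus\{a,b\}$ and $\xi\in X_p$, and put $h(v)=\phi(p)+\ip{\xi}{v-v_p}$. We know that $h(v_q)\ge\phi(q)$ on $Q_1$. Hence $h-h_\zeta$ is nonnegative on the segment $v_av_b$, while it is nonpositive at $v_p$. For $q\in Q_2\setminus\{a,b\}$, the segment $v_pv_q$ crosses $v_av_b$. It follows that $h(v_q)\ge h_\zeta(v_q)\ge\phi(q)$. So $p$ is best for $\xi$ on $Q$. The case $p\in Q_2$ is symmetric.

Finally, a point used by the flow on $Q_j$ belongs to $X_p$ for some $p\in Q_j$. Its best sites in $Q_j$ tie with $p$, so they are also best in $Q$.
\end{proof}

We also need to repair a flow $F$ that does not meet $\delta$. Assume that $\phi$ supports $X$, and that
\begin{equation}\label{eq:nonempty}
X_a\ne\emptyset\quad\text{whenever }\delta(a)=-1.
\end{equation}
An \emph{augmentation} chooses a site $a_0$ whose net inflow exceeds its demand and a site $a_1$ whose net inflow falls short. It forms the sets
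\[
X'_b=X_b\cup\{\xi:\ \xi\to b\text{ is an arc of }F\}.
\]
The potential $\phi$ supports $X'$. Also $X'_{a_0}\ne\emptyset$, since either $\delta(a_0)=-1$ or $a_0$ has an incoming arc. Run Algorithm~\ref{alg:dist} on $X'$ from $a_0$, and replace $\phi$ by $d$. For each step from $b$ to $c$ on the tree path to $a_1$, take a point $\xi\in X'_b$ that attains the length of the step. Add an arc $b\to\xi$ if $\xi\in X_b$, and otherwise delete an arc $\xi\to b$. Then add an arc $\xi\to c$.

Since $d$ supports $X'$, it supports $X$, and every old arc still joins a point to a best site. The new arcs do so too, because $d(c)-d(b)=\ip{\xi}{v_c-v_b}$ along the path. The result is therefore a flow, in which one unit of net inflow has moved from $a_0$ to $a_1$.

\begin{algorithm}
\caption{Route}\label{alg:route}
\KwIn{$Q$, $X$, a supporting potential $\phi$, side labels satisfying \eqref{eq:nonempty}}
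\KwOut{a supporting potential and a flow that meets $\delta$}
\eIf{$|Q|\le3$}{$F\leftarrow$ the empty flow\;}{
find the diagonal $ab$ of Lemma~\ref{lem:tri}, and a point $\zeta$ for which $a$ and $b$ are best\;
temporarily add $\zeta$ to $X_a$ and $X_b$, and give the diagonal the label $0$\;
call Route on each side of the diagonal, with the restriction of $\phi$\;
$(\phi,F)\leftarrow$ the two results, combined by Lemma~\ref{lem:glue}\;
make $F$ acyclic, and restore $X_a$ and $X_b$\;
delete each arc $c\to\zeta$ with $\zeta\notin X_c$, together with one arc leaving $\zeta$\;
}
augment until $F$ meets $\delta$\;
\Return $(\phi,F)$\;
\end{algorithm}

\begin{lemma}\label{lem:route}
Algorithm~\ref{alg:route} is correct. It takes $O(k\log^8m)$ time and returns a flow with $O(k\log k)$ arcs.
\end{lemma}
\begin{proof}
We use induction on $k$. If $k\le3$, at most one site has positive demand, and one augmentation suffices.

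Let $k\ge4$. By the choice of $\zeta$, the potential still supports $X$ after $\zeta$ is added. In each subproblem only the demands of $a$ and $b$ change, and these sites hold $\zeta$, so \eqref{eq:nonempty} holds. Because the diagonal has label $0$, the demands of the two subproblems add up to $\delta$. By Lemma~\ref{lem:glue}, the combined potential supports the enlarged family and the combined flow meets $\delta$.

Once this flow is acyclic, Lemma~\ref{lem:unit} shows that it has at most one arc $a\to\zeta$ and at most one arc $b\to\zeta$. The deletions thus leave a flow for the original family with total excess at most two. At most two augmentations complete it.

The recursion has depth $O(\log k)$. The two subproblems satisfy $(k_1-2)+(k_2-2)=k-2$, so each level has $O(k)$ sites in total. Consider a call on $k'$ sites. Its augmentations add $O(k')$ arcs, so by induction its flow has $O(k'\log k')$ arcs. Its sets $X'_b$ differ from the original ones by points of the flow and by $O(\log m)$ temporary points. For each augmentation, we put these extra points in a second structure (D1) at each site. The original sets are only queried, and are never copied. By Lemma~\ref{lem:disttime}, the call takes $O(k'\log^7m)$ time outside its recursive calls. Summing over the levels gives the bound.
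\end{proof}

\subsection{Inference and training}\label{sec:main}

Algorithm~\ref{alg:main} is the complete method. The set $X_a$ consists of the points of the documents currently at site $a$. It is stored in a structure (D1), together with a search tree that lists the documents at each point. Let $M=\max_i\|\xi_i\|_1\cdot\max_p\|v_p\|_\infty$.

\begin{algorithm}
\caption{Assignment to sites in convex position}\label{alg:main}
\KwIn{$\xi_1,\ldots,\xi_m$ and $v_1,\ldots,v_m$}
\KwOut{a permutation minimizing \eqref{eq:assign}}
$B\leftarrow2^{\lceil\log_2m\rceil}$, $Q\leftarrow\{1\}$, $\phi(1)\leftarrow0$, and place all documents at site $1$\;
\While{$B>1$}{
$B\leftarrow B/2$ and $P\leftarrow\{p\in Q:p+B\le m\}$\;
add the empty sites $p+B$, $p\in P$, all with potential $\min\phi-2M$\;
\For{$t\leftarrow1$ \KwTo $B$}{
for $p\in P$ with $p+B+t-1\le m$, label the side from $p$ to $p+B$ with $1$, and label all other sides with $0$\;
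$(\phi,F)\leftarrow$ Route$(Q,X,\phi,\text{labels})$, and make $F$ acyclic\;
for each arc $a\to\xi$, remove from site $a$ a document located at $\xi$\;
for each arc $\xi\to b$, place one of the documents removed at $\xi$ at site $b$\;
}
}
\Return the site of each document\;
\end{algorithm}

\begin{theorem}\label{thm:correct}
If $v_1,\ldots,v_m$ are the vertices of a strictly convex polygon in cyclic order, then Algorithm~\ref{alg:main} minimizes \eqref{eq:assign} for any points $\xi_1,\ldots,\xi_m\in\mathbb R^2$.
\end{theorem}
\begin{proof}
We maintain two invariants. First, $\phi$ supports $X$. Second, at the end of the stage with value $B$, the sites in use are $1,B+1,2B+1,\ldots$, and site $p$ holds $\min(B,m-p+1)$ documents.

Adding the new sites preserves the first invariant, because they are empty and all arc lengths are at least $-2M$. In a round, each side labelled $1$ gives demand $-1$ to $p$ and demand $1$ to $p+B$. Such a site $p$ still holds more than $B$ documents, so \eqref{eq:nonempty} holds. By Lemma~\ref{lem:unit}, no site is asked for more than one document at any of its points, so the transfers can be carried out. They change the number of documents at each site by its demand. They also move every document to a best site, which preserves the first invariant. After $B$ rounds, site $p+B$ has gained $\min(B,m-p-B+1)$ documents and site $p$ has lost as many. This gives the second invariant.

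At the end $B=1$, so the assignment is a permutation $\pi$. For any permutation $\pi'$ and every $i$,
\[
\ip{\xi_i}{v_{\pi(i)}}-\phi(\pi(i))\le\ip{\xi_i}{v_{\pi'(i)}}-\phi(\pi'(i)).
\]
Summing over $i$ cancels the potentials and gives $C(\pi)\le C(\pi')$.
\end{proof}

\begin{theorem}\label{thm:time}
Algorithm~\ref{alg:main} takes $O(m\log^9m)$ time. Hence loss-augmented inference for NDCG with a strictly convex discount can be solved exactly in this time, for any number of grades.
\end{theorem}
\begin{proof}
A stage has $k=\lceil m/B\rceil$ sites and $B$ rounds, and $kB\le2m$. By Lemma~\ref{lem:route}, a round takes $O(k\log^8m)$ time, including the $O(k\log k)$ updates of the structures (D1). There are $\lceil\log_2m\rceil$ stages. The second claim follows from Lemma~\ref{lem:reduce} and Theorem~\ref{thm:correct}.
\end{proof}

Taking $\xi_i=-u_i$, the same algorithm minimizes $\sum_i\|u_i-v_{\pi(i)}\|^2$ for arbitrary points $u_i$. This is the matching result stated in the introduction.

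\begin{theorem}\label{thm:train}
Fix $\epsilon>0$, $\lambda>0$ and a bound $W$ on the norms of the feature vectors. The structured SVM for NDCG with a strictly convex discount can be trained to accuracy $\epsilon$ in $O(ms+m\log^9m)$ time, for arbitrary real-valued grades.
\end{theorem}
\begin{proof}
Consider a nonnegative convex risk with value at most $1$ at the origin and subgradients of norm at most $G$. For such a risk, the bundle method reaches accuracy $\epsilon$ in a number of iterations bounded in terms of $\epsilon$, $\lambda$ and $G$ alone \citep{tvsl10}. The risk \eqref{eq:risk} meets these conditions with $G=4W$, since $\|\Psi(\pi)\|\le2W$.

In each iteration the scores take $O(ms)$ time, and Theorem~\ref{thm:time} gives a maximizer $\pi$. Formula \eqref{eq:counts} then gives the risk and a subgradient in $O(ms+m\log m)$ time. The remaining work consists of a bounded number of operations on vectors with $O(ms)$ non-zero entries, and a quadratic program whose size is the number of iterations so far.
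\end{proof}

With several queries the risk is averaged over the queries, and the same bound holds with $m$ the total number of documents. We close with three remarks on the scope of the method.

\paragraph{Bit lengths.} Suppose that the $\xi_i$ and $v_p$ have $L$-bit integer coordinates. End every call of Route by replacing $\phi$ with the distances for $X'$ from any site with a nonempty set. As in an augmentation, this keeps the flow valid. Each round then starts from an integer potential with $O(L+\log m)$ bits, and all temporary points of the round are computed from that potential. The output of a call is a sum of arc lengths involving only $O(\log m)$ temporary points. All numbers therefore have $O((L+\log m)\log m)$ bits.

\paragraph{Other discounts.} For integer data, convexity need not be strict. Add $\gamma p^2$ to $D(p)$, where $\gamma=1/(1+2m^3\max_i\|\xi_i\|_\infty)$. This changes each integer value $C(\pi)$ by less than $1/2$, so a new minimizer is also an old one.

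A discount cut off after position $K$ is in general not convex, but Lemma~\ref{lem:reduce} still applies. Sorting by decreasing score solves the case $D\equiv0$. A supporting potential is obtained by letting $\phi(p+1)-\phi(p)$ be the first coordinate of the point at position $p$. Vacate the first $K$ positions and give them sufficiently low potentials. Then $K$ phases of the Hungarian method complete the assignment. Each phase needs $O(m)$ operations on (D2) \citep{v89,aes99}, so NDCG@$K$ takes $O(Km\log^6m)$ time.

\paragraph{Position-weighted features.} For the feature map $\sum_ic(\pi(i))\x_i$ of \citet{ls07}, inference is already of the form \eqref{eq:assign}, with $\xi_i=(-f_i,g_i/Z)$ and $v_p=(c(p),D(p))$. Theorems~\ref{thm:correct} and~\ref{thm:time} apply whenever $c$ is strictly decreasing and $D$ is a strictly convex or strictly concave function of $c$.

\section{Conclusion}\label{sec:conc}

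We have shown that exact loss-augmented inference for NDCG takes near-linear time for arbitrary relevance grades. Up to logarithmic factors, graded relevance is thus no more expensive than binary relevance. The result is theoretical. We have not implemented the algorithm, and six of its nine logarithmic factors come from a general-purpose closest pair structure. It remains open whether near-linear time is possible for non-convex discounts, such as NDCG@$K$ with $K$ growing polynomially in $m$.

\begin{thebibliography}{99}

\bibitem[Agarwal et~al.(1999)]{aes99} P.~K. Agarwal, A.~Efrat and M.~Sharir. Vertical decomposition of shallow levels in 3-dimensional arrangements and its applications. \emph{SIAM J. Comput.} 29, 1999.

\bibitem[Airola et~al.(2011)]{aps11} A.~Airola, T.~Pahikkala and T.~Salakoski. Training linear ranking SVMs in linearithmic time using red-black trees. \emph{Pattern Recognition Letters} 32, 2011.

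\bibitem[Aurenhammer et~al.(1998)]{aha98} F.~Aurenhammer, F.~Hoffmann and B.~Aronov. Minkowski-type theorems and least-squares clustering. \emph{Algorithmica} 20, 1998.

\bibitem[Chakrabarti et~al.(2008)]{cksb08} S.~Chakrabarti, R.~Khanna, U.~Sawant and C.~Bhattacharyya. Structured learning for non-smooth ranking losses. \emph{KDD}, 2008.

\bibitem[Chan(2020)]{c20} T.~M. Chan. Dynamic geometric data structures via shallow cuttings. \emph{Discrete Comput. Geom.} 64, 2020.

\bibitem[Edmonds and Karp(1972)]{ek72} J.~Edmonds and R.~M. Karp. Theoretical improvements in algorithmic efficiency for network flow problems. \emph{J. ACM} 19, 1972.

\bibitem[Eppstein(1995)]{e95} D.~Eppstein. Dynamic Euclidean minimum spanning trees and extrema of binary functions. \emph{Discrete Comput. Geom.} 13, 1995.

\bibitem[J\"arvelin and Kek\"al\"ainen(2002)]{jk02} K.~J\"arvelin and J.~Kek\"al\"ainen. Cumulated gain-based evaluation of IR techniques. \emph{ACM Trans. Inf. Syst.} 20, 2002.

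\bibitem[Joachims(2005)]{j05} T.~Joachims. A support vector method for multivariate performance measures. \emph{ICML}, 2005.

\bibitem[Joachims(2006)]{j06} T.~Joachims. Training linear SVMs in linear time. \emph{KDD}, 2006.

\bibitem[Le and Smola(2007)]{ls07} Q.~V. Le and A.~J. Smola. Direct optimization of ranking measures. arXiv:0704.3359, 2007.

\bibitem[Lipton and Tarjan(1980)]{lt80} R.~J. Lipton and R.~E. Tarjan. Applications of a planar separator theorem. \emph{SIAM J. Comput.} 9, 1980.

\bibitem[Marcotte and Suri(1991)]{ms91} O.~Marcotte and S.~Suri. Fast matching algorithms for points on a polygon. \emph{SIAM J. Comput.} 20, 1991.

\bibitem[Mohapatra et~al.(2018)]{mrjkk18} P.~Mohapatra, M.~Rol\'inek, C.~V. Jawahar, V.~Kolmogorov and M.~P. Kumar. Efficient optimization for rank-based loss functions. \emph{CVPR}, 2018. arXiv:1604.08269.

\bibitem[Overmars and van Leeuwen(1981)]{ovl81} M.~H. Overmars and J.~van Leeuwen. Maintenance of configurations in the plane. \emph{J. Comput. Syst. Sci.} 23, 1981.

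\bibitem[Preparata and Hong(1977)]{ph77} F.~P. Preparata and S.~J. Hong. Convex hulls of finite sets of points in two and three dimensions. \emph{Commun. ACM} 20, 1977.

\bibitem[Sharathkumar and Agarwal(2012)]{sa12} R.~Sharathkumar and P.~K. Agarwal. Algorithms for the transportation problem in geometric settings. \emph{SODA}, 2012.

\bibitem[Teo et~al.(2010)]{tvsl10} C.~H. Teo, S.~V.~N. Vishwanathan, A.~J. Smola and Q.~V. Le. Bundle methods for regularized risk minimization. \emph{JMLR} 11, 2010.

\bibitem[Tsochantaridis et~al.(2005)]{tjha05} I.~Tsochantaridis, T.~Joachims, T.~Hofmann and Y.~Altun. Large margin methods for structured and interdependent output variables. \emph{JMLR} 6, 2005.

\bibitem[Vaidya(1989)]{v89} P.~M. Vaidya. Geometry helps in matching. \emph{SIAM J. Comput.} 18, 1989.

\bibitem[Weimer et~al.(2007)]{wkls07} M.~Weimer, A.~Karatzoglou, Q.~V. Le and A.~J. Smola. CoFiRank: Maximum margin matrix factorization for collaborative ranking. \emph{NIPS}, 2007.

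\bibitem[Yue et~al.(2007)]{yfrj07} Y.~Yue, T.~Finley, F.~Radlinski and T.~Joachims. A support vector method for optimizing average precision. \emph{SIGIR}, 2007.

\end{thebibliography}

\end{document}
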